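# Efficient sparse coding with arbitrary bases and arbitrary activation patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding seeks bases in which inputs have succinct representations. Known polynomial-time guarantees either restrict the generating bases and the way they fire together, or square the number of nonzero coefficients. In this paper, we show that neither concession is needed for scale-mixture sources, a class that contains the usual generative model of sparse coding. The generating bases may be coherent and highly overcomplete, and the supports and variances of the coefficients may have any joint distribution. Given the variances, the coefficients need only be independent and centered, with bounded standardized densities and fourth moments. For all fixed $\epsilon,\delta>0$, we give a polynomial-time algorithm that learns polynomially many bases. They match the reconstruction error of the generating code up to $\epsilon$, and its sparsity up to a factor $N^\delta$, where $N$ is the problem size. The main tool is a spectral procedure that traps tensor powers of the unknown bases in a small subspace without having to identify the bases.

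## 1 Introduction

Sparse coding represents each input by a few vectors from a learned, possibly overcomplete, set of bases [1]. Lee, Battle, Raina and Ng [2] made large sparse codes practical by giving fast solvers for the two convex halves of the learning problem. The full problem is not convex, and their analysis does not say whether a good code will be found when one exists.

Later guarantees mostly concern recovery of the generating bases, and assume that different bases fire almost independently. Natural images do not behave in this way. Neighboring bases are similar, and their coefficients have strongly dependent magnitudes. These dependencies are commonly modeled by scale mixtures [3, 4], and they have been used to explain surround suppression [5], one of the phenomena studied in [2]. Under such dependencies the bases need not be identifiable, but it still makes sense to ask for a code as succinct as the one that generated the data. To our knowledge, the best published guarantee in this generality turns $S$ nonzero coefficients into order $S^2$ [6]. It says nothing once $S$ exceeds the square root of the input dimension.

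In this paper, we reduce $S^2$ to $SN^\delta$ for every fixed $\delta>0$, and we prove the corresponding bound for the $L_1$ objective of [2]. The result holds for any bases, any pattern of activation and any level of sparsity. It is a complexity result rather than a practical method: the algorithm returns polynomially more bases than generated the data, and its running time has a very large exponent.

## 2 Preliminaries

For a random input $x\in\mathbb R^k$ and a matrix $A$ whose columns (the *bases*) have norm at most 1, the population form of the objective in [2] is

$$F_\gamma(A)=\mathbb E\,\min_c\Big(\tfrac12\|x-Ac\|^2+\gamma\|c\|_1\Big).\tag{1}$$

By convex duality, the optimal residual $y(x)=x-Ac$ is the Euclidean projection of $x$ onto $\{y:\|A^\top y\|_\infty\le\gamma\}$. Consequently,

$$\|y(x)-y(x')\|\le\|x-x'\|,\qquad \|y(x)\|\le\|x\|,\qquad F_\gamma(A)=\mathbb E\big[x^\top y(x)-\tfrac12\|y(x)\|^2\big].\tag{2}$$

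**The source.** We observe independent samples of

$$x=\sum_{j=1}^n s_jb_j+e,\qquad s_j=\tau_jg_j,\tag{3}$$

where $b_1,\dots,b_n$ are unknown vectors of norm at most 1. An unobserved variable $z$, with an arbitrary distribution, determines the scales $\tau_j\ge0$ and the noise $e$. Given $z$, the $g_j$ are independent, with mean 0, variance 1, density at most $\rho$ and fourth moment at most $\rho$. Their laws are unknown and may depend on $z$. We normalize the source and choose $t\ge1$ and an integer $N$ such that

$$\mathbb E\Big[\sum_j\tau_j^2+\|e\|^2\Big]\le1,\qquad \mathbb E\sum_j\tau_j\le t,\qquad \max\Big(k,n,t,\sum_j\tau_j^2\Big)\le N\ \text{ almost surely}.\tag{4}$$

In particular, $\mathbb E\|x\|^2\le1$. The parameter $t$ measures the sparsity of the generating code, since Hölder's inequality gives $\rho^{-1/2}\,\mathbb E\sum_j\tau_j\le\mathbb E\|s\|_1\le\mathbb E\sum_j\tau_j$. If at most $S$ scales are nonzero, we may take $t=\sqrt S$. The learner is given $t$ and $N$.

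Our goal, reached in Theorem 5.3, is to find in polynomial time a set of bases with

$$F_\mu(A)\le\tfrac12\mathbb E\|e\|^2+3\epsilon,\qquad\text{where }\mu=\frac{\epsilon^2}{tN^\delta}.\tag{5}$$

**Earlier approaches.** Recovery algorithms cover linearly independent bases [7], and incoherent overcomplete bases up to $S\approx\sqrt k$ [8, 9, 10], with random or nearly random supports. Larger $S$ can be handled under moment conditions that limit co-activation [11, 12], or for random bases and supports [13]. Awasthi and Vijayaraghavan [14] study arbitrary supports with random values. Their efficient algorithm needs a restricted isometry property and a share of samples with random supports.

The closest work is that of Bhaskara and Tai [6], who also drop identifiability and allow extra bases. Their theorem holds for worst-case data. For constant accuracy and coefficient vectors of bounded Euclidean norm, it gives $O(nS^2)$ bases and $O(S^2)$ nonzero coefficients. The loss comes from the search for a direction that correlates with many residuals. They relate this search to the $2\to q$ norm, for which the known general approximation factors are polynomial [15]. We use the randomness of the $g_j$ to narrow the search.

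**Conventions.** Fix $\epsilon,\delta\in(0,1)$ and $\rho$. Throughout, $N$ is large in terms of these three constants, and $o(1)$ tends to zero as $N\to\infty$, uniformly in everything else. Define the constants

$$p=1+\delta/6,\qquad d=\lceil84/\delta^2\rceil,\qquad D=\lceil\log_p(2/\delta)\rceil,\qquad \ell_m=d^m,\qquad \ell=\ell_D,\qquad H=\lceil\epsilon^{-2}\rceil,$$

and the parameters

$$\lambda=\epsilon^2/t,\qquad \kappa=\lambda/\ln^3N,\qquad \nu=\lambda\ln^3N,\qquad \mu=\lambda N^{-\delta},\qquad r=N^\delta,\qquad R=N^{30H\ell}.$$

Each of $\lambda,\kappa,\nu,\mu$ is at least $N^{-2}$. We work with real arithmetic, and treat eigendecomposition and $L_1$-regularized least squares as polynomial-time primitives.

## 3 Removing dense activity: The randomized filter

The moments of $x$ contain the tensor powers $b_j^{\otimes d}$, because $x$ varies along $b_j$ when everything else is held fixed. However, if $x$ varies strongly in all directions of a large subspace, then every direction in that subspace looks like a basis. Such activity is cheap to encode with an orthonormal basis of the subspace, so we filter it out. The filter must do this without fixing the value of any single coefficient. We therefore randomize its decisions, as is done in differential privacy [16].

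A *group* is a $k\times k$ matrix $G$ with $0\preceq G\preceq I$ and $\operatorname{tr}G\le r$. A *filter* is a list of at most $R$ groups, applied as in Algorithm 1. We call the sequence of its decisions the *record*. The record determines $L$, and always $0\prec L\preceq I$. This section applies to any fixed filter.

---

**Algorithm 1** Filtering an input $x$

1. Set $L:=I$.
2. For each group $G$ in order, let $\eta:=(\|G^{1/2}Lx\|-\nu)/(\lambda\ln N)$. Accept $G$ with probability $1/(1+\exp(-\eta))$. If it is accepted, set $L:=(L^{-1}+G)^{-1}$.
3. Return $L$ and the *filtered input* $u$, where $u:=Lx$ if $\|x\|\le N$ and $u:=0$ otherwise.

---

**Lemma 3.1.** *For every vector $f$, accepting $G$ lowers $f^\top Lf$ by at least $\frac12\|G^{1/2}Lf\|^2$, where $L$ is the matrix just before acceptance. Hence*

$$\sum_{\text{accepted }G}\|G^{1/2}Lf\|^2\le2\|f\|^2.\tag{6}$$

*For a random input, the number $K$ of accepted groups satisfies $\mathbb EK\le9/\nu^2$.*

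*Proof.* By the Woodbury identity, the decrease in $L$ is

$$LG^{1/2}(I+G^{1/2}LG^{1/2})^{-1}G^{1/2}L\succeq\tfrac12LGL.$$

Summing gives (6). With $f=x$, it shows that at most $8\|x\|^2/\nu^2$ accepted groups have $\|G^{1/2}Lx\|\ge\nu/2$. The expected number of other accepted groups is at most $R\exp(-\frac12\ln^2N)\le1/\nu^2$. $\square$

**Lemma 3.2.** *If $\|x-x'\|\le\lambda$, the distributions of the records on $x$ and $x'$ are within total variation distance $2/\ln N$.*

*Proof.* Fix the decisions made so far. The next values of $\eta$ for the two inputs differ by some $\Delta$ with

$$|\Delta|\le\frac{\|G^{1/2}L(x-x')\|}{\lambda\ln N}\le1.$$

Let $\phi(\eta)=\ln(1+\exp\eta)$, so that $\phi'$ is the acceptance probability. The Kullback–Leibler divergence between the two decisions is $\phi(\eta+\Delta)-\phi(\eta)-\phi'(\eta)\Delta$. We have $\phi''\le\phi'$, and $\phi'$ changes by a factor less than 3 over a unit interval. The divergence is therefore at most $2\phi'(\eta)\Delta^2$.

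By the chain rule and (6), the divergence between the records is at most $2\,\mathbb E\sum_{\text{accepted}}\Delta^2\le4/\ln^2N$. Pinsker's inequality finishes the proof. $\square$

Divide the real line into consecutive intervals of length $\lambda$. The *context* $\omega_j$ consists of $z$, the coefficients other than $s_j$, the interval $J$ containing $s_j$, and the record. Given $\omega_j$, the matrix $L$ is fixed, and $Lx$ is an affine function of $s_j$ with slope $v=Lb_j$.

Let $\kappa_0=\lambda/\ln^2N$. A context with $\tau_j\ge\lambda$ is *regular* if the conditional law of $s_j$ gives mass at least $1/2$ to a set on which its density is at most $1/\kappa_0$ and $\|x\|\le N$.

**Lemma 3.3.** *We have $\mathbb E\sum_j\tau_j^2\mathbf 1\{\tau_j\ge\lambda,\ \omega_j\text{ not regular}\}=o(1)$. For every regular context,*

$$\mathbb E\big[u^{\otimes d}(u^{\otimes d})^\top\mid\omega_j\big]\succeq\kappa^{2d}\,v^{\otimes d}(v^{\otimes d})^\top.\tag{7}$$

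*Proof.* Condition on $z$, with $\tau_j\ge\lambda$, and on the other coefficients. With probability at least $1-1/\ln N$, we have $|s_j|\le\tau_j\sqrt{\ln N}$. This range meets at most $4(\tau_j/\lambda)\sqrt{\ln N}$ intervals. Thus, with probability $1-o(1)$, the interval $J$ has mass at least $\lambda/(\tau_j\ln N)$. Given such an interval, $s_j$ has density at most $\rho\ln N/\lambda$.

Given $J$, Lemma 3.2 shows that the joint law of $s_j$ and the record is within $2/\ln N$ of the product of its marginals. The likelihood ratio between these two laws therefore exceeds 2 with probability at most $4/\ln N$ under the joint law. Conditioning on the record multiplies the density of $s_j$ by this ratio. So, with probability $1-o(1)$, the density given $\omega_j$ is at most $2\rho\ln N/\lambda\le1/\kappa_0$ at the realized value of $s_j$.

We also have

$$\mathbb E\Big[\sum_j\tau_j^2\mathbf 1\{\|x\|>N\}\Big]\le N\Pr(\|x\|>N)\le1/N.$$

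In a context that is not regular, one of these two exceptions occurs with probability more than $1/2$. This proves the first claim.

For a tensor $Z$, the function $\langle Z,(Lx)^{\otimes d}\rangle$ is a polynomial in $s_j$ of degree at most $d$, and its coefficient of $s_j^d$ is $\langle Z,v^{\otimes d}\rangle$. Suppose this coefficient is nonzero. From the set in the definition of regularity, delete all points within $\kappa_0/(8d)$ of the real part of a root. This deletes mass at most $1/4$. On what remains, the polynomial has magnitude at least $|\langle Z,v^{\otimes d}\rangle|(\kappa_0/8d)^d$. Since $\frac14(\kappa_0/8d)^{2d}\ge\kappa^{2d}$, (7) follows. $\square$

The direction $v$ varies with the context. We next group the contexts so that its mean can be used in its place. The proof is an energy increment of the kind used for weak regularity [17]. Write

$$M=\mathbb E\big[u^{\otimes d}(u^{\otimes d})^\top\big].$$

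For a set $C$ of contexts belonging to an index $j$, define

$$W_C=\mathbb E[\tau_j^2\mathbf 1_C],\qquad \mathbb E_C[\,\cdot\,]=\frac{\mathbb E[\tau_j^2\mathbf 1_C\,\cdot\,]}{W_C},\qquad \bar L_C=\mathbb E_CL,\qquad \bar v_C=\bar L_Cb_j,\qquad \psi_C=\mathbb E_C\,v^{\otimes d}.$$

**Lemma 3.4.** *For each $j$ there are disjoint sets of regular contexts, called cells, with the following properties:*

*(a) $\mathbb E\sum_j\tau_j^2\mathbf 1\{\omega_j\text{ lies in no cell}\}\le\epsilon^2+o(1)$.*

*(b) Every cell has $W_C\ge N^{-3}$ and $\|\psi_C-\bar v_C^{\otimes d}\|=o(1)$.*

*(c) Every cell has $M\succeq N^{-4}\kappa^{2d}\psi_C\psi_C^\top$.*

*Proof.* Fix $j$, weight the regular contexts by $\tau_j^2$, and put $\beta=(\ln N)^{-1/3}$. Start with a single part. Call a part bad if the covariance of $v$ on it has an eigenvalue above $\beta$.

While the bad parts carry more than a $\beta$ fraction of the weight, split each of them according to the coordinate of $v$ along a top eigenvector, using intervals of length $\sqrt\beta$. This coordinate has variance at most $\beta/4$ on each new part. Each round therefore raises the weighted average of $\|\bar v_C\|^2$ by at least $3\beta^2/4$. As $\|v\|\le1$, the process stops with at most $(2/\sqrt\beta+1)^{2/\beta^2}\le N$ parts.

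The cells are the parts that are not bad and have $W_C\ge N^{-3}$. Summed over $j$, the discarded parts have weight at most $\beta+1/N$. Contexts with $\tau_j<\lambda$ have total weight at most $\lambda t=\epsilon^2$. Together with Lemma 3.3, this gives (a).

For (b), let $\Delta=v-\bar v_C$, and let $\Delta'$ be an independent copy under $\mathbb E_C$. For $i\ge2$,

$$\|\mathbb E_C\Delta^{\otimes i}\|^2=\mathbb E_C(\Delta^\top\Delta')^i\le4^{i-2}\operatorname{tr}\big(\operatorname{Cov}(v)^2\big)\le4^{i-2}\beta.$$

Expanding $(\bar v_C+\Delta)^{\otimes d}$ and using $\mathbb E_C\Delta=0$ gives $\|\psi_C-\bar v_C^{\otimes d}\|\le3^d\sqrt\beta$.

For (c), note that $\tau_j^2/W_C\le N^4$. Average (7) under $\mathbb E_C$ and apply Jensen's inequality. $\square$

The cells are used only in the analysis. The algorithms do not compute them.

## 4 Trapping the bases: The row-column algorithm

Suppose a subspace $V_m\subseteq(\mathbb R^k)^{\otimes\ell_m}$ nearly contains every $\bar v_C^{\otimes\ell_m}$. Arrange $\ell_{m+1}=d\ell_m$ tensor factors in an array with $\ell_m$ rows and $d$ columns. We know two things about $\bar v_C^{\otimes\ell_{m+1}}$: each column is close to $V_m$, and each row is close to the large eigenspaces of $M$. Imposing both conditions defines $V_{m+1}$. We will show that this lowers the logarithm of the dimension, per tensor factor, unless the filter can be improved.

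Intersections of subspaces in tensor powers have been used to find rank-one tensors in generic subspaces [18]. Accounting for entropy over many copies is familiar from work on quantum separability [19]. Here no genericity is available, and the loss of dimension comes from the filter.

For a positive semidefinite matrix $Y$ on $\mathbb R^k\otimes\mathbb R^{k'}$ and a vector $f\in\mathbb R^k$, let

$$Y[f]=(f^\top\otimes I)\,Y\,(f\otimes I).$$

Let $\operatorname{tr}_2Y$ be the $k\times k$ partial trace, so that $f^\top(\operatorname{tr}_2Y)f=\operatorname{tr}Y[f]$. Write $\|Y\|_p=(\operatorname{tr}Y^p)^{1/p}$, and define

$$\Sigma(Y)=\frac{\operatorname{tr}_2(Y^p)}{\operatorname{tr}(Y^p)},\qquad G(Y)=\min\big(I,\,r\Sigma(Y)\big),$$

where the minimum is applied to eigenvalues and $G(0)=0$. Then $G(Y)$ is a group. We write $P_m$ for the orthogonal projector onto $V_m$, and set $\theta_m=(N^{-5}\kappa^{2d})^{\ell_m}$.

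---

**Algorithm 2** The row-column algorithm

1. Start with the empty filter. Choose $T$ uniformly from $\{1,\dots,R\}$.
2. Estimate $M$ for the current filter by an average $\hat M$ over $R$ fresh samples. Set $V_0:=\mathbb R^k$. For $m=0,\dots,D-1$, let $V_{m+1}$ be spanned by the eigenvectors with eigenvalue at least $\theta_m$ of
$$P_m^{\otimes d}\,\hat M^{\otimes\ell_m}\,P_m^{\otimes d}.$$
Here $P_m$ acts on each column of the array and $\hat M$ acts on each row.
3. If this is round $T$, return the filter and $V:=V_D$.
4. Choose a pair $(m,i)$ uniformly from those with $0\le m<D$ and $1\le i\le\ell_m$. Draw fresh filtered inputs $u_1,\dots,u_{i-1}$. Append $G(P_m[u_1]\cdots[u_{i-1}])$ to the filter, and go to Step 2.

---

The first lemma lets a test on a single vector control a tensor of any order. It is in the spirit of King's multiplicativity theorem for Schatten norms [20], but it supplies an explicit test.

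**Lemma 4.1.** *If $\|u\|\le N$ and $u^\top G(Y)u\le4\nu^2$, then $\|Y[u]\|_p\le16\nu^2\|Y\|_p$.*

*Proof.* We may assume $\|Y\|_p=1$. Write $\Sigma=\Sigma(Y)$. For an isometry $U$, Jensen's inequality in an eigenbasis of $U^\top YU$ gives $\operatorname{tr}\big((U^\top YU)^p\big)\le\operatorname{tr}(U^\top Y^pU)$. Taking $U=(f/\|f\|)\otimes I$ yields

$$\|Y[f]\|_p^p\le\|f\|^{2p-2}f^\top\Sigma f.\tag{8}$$

Write $u=u'+u''$, where $u'$ is the projection onto the eigenspaces on which $r\Sigma\ge1$. The hypothesis gives $\|u'\|^2\le4\nu^2$ and $u''^\top\Sigma u''\le4\nu^2/r$.

Since $\Sigma\preceq I$, (8) gives $\|Y[u']\|_p\le4\nu^2$. Since $(N/\nu)^{2p-2}\le N^{\delta}=r$, it also gives

$$\|Y[u'']\|_p^p\le4N^{2p-2}\nu^2/r\le(4\nu^2)^p.$$

Finally, $\|Y[f]\|_p^{1/2}$ is the Schatten $2p$-norm of $Y^{1/2}(f\otimes I)$, so it is a seminorm in $f$. The triangle inequality gives $\|Y[u]\|_p^{1/2}\le4\nu$. $\square$

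**Lemma 4.2.** *With probability at least $1-1/N$, the filter and subspaces of round $T$ satisfy, for all $m<D$,*

$$\mathbb E\,\|P_m(u_1\otimes\cdots\otimes u_{\ell_m})\|^{2d}\le2(16\nu^2)^{d\ell_m}(\dim V_m)^{d/p},\tag{9}$$

*where the $u_i$ are independent filtered inputs.*

*Proof.* Imagine running all $R$ rounds. In a given round, condition on the filter and the subspaces. Let $\varphi$ be the probability that the group $G$ drawn in Step 4 and a fresh filtered input $u$ satisfy $u^\top Gu>4\nu^2$.

When this event occurs, the extended filter accepts $G$ with probability at least $1/2$. By Lemma 3.1, $x^\top Lx$ then falls by at least $2\nu^2$. The potential $\mathbb E[x^\top Lx]$ lies in $[0,1]$, and the round lowers it by at least $\nu^2\varphi$ in expectation. At the random round $T$, we therefore have $\mathbb E\varphi\le1/(\nu^2R)\le N^4/R$. By Markov's inequality, $\varphi\le N^5/R$ with probability at least $1-1/N$. Assume this holds.

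Fix $m$, and put $Y_0=P_m$ and $Y_i=Y_{i-1}[u_i]$. There are only constantly many pairs $(m,i)$. So, outside an event of probability at most $N^6/R$, we have $u_i^\top G(Y_{i-1})u_i\le4\nu^2$ for every $i$. Repeated use of Lemma 4.1 then gives

$$\|P_m(u_1\otimes\cdots\otimes u_{\ell_m})\|^2=Y_{\ell_m}\le(16\nu^2)^{\ell_m}(\dim V_m)^{1/p}.$$

The exceptional event contributes at most $N^{2d\ell_m}N^6/R\le\nu^{2d\ell_m}$ to the left side of (9), and contributes nothing if $V_m=\{0\}$. $\square$

**Theorem 4.3.** *With probability at least $1-2/N$, Algorithm 2 returns a filter and a subspace $V\subseteq(\mathbb R^k)^{\otimes\ell}$ such that*

$$\dim V\le N^{\delta\ell},\qquad \operatorname{dist}(\bar v_C^{\otimes\ell},V)=o(1)\quad\text{for every cell }C\text{ of that filter}.\tag{10}$$

*Proof.* In round $T$, we have $\mathbb E\|\hat M-M\|_F^2\le N^{4d}/R$. Both matrices have operator norm at most $N^{2d}$, and $\theta_m\ge N^{-5\ell}$ for $m<D$. Thus, with probability at least $1-1/N$,

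$$\|\hat M^{\otimes\ell_m}-M^{\otimes\ell_m}\|\le\ell N^{2\ell+1/2}R^{-1/2}\le\theta_m/2\qquad(m<D).\tag{11}$$

Assume (9) and (11).

*Dimension.* The array whose $i$-th row is $u_i^{\otimes d}$ has every column equal to $u_1\otimes\cdots\otimes u_{\ell_m}$. Hence the trace of $P_m^{\otimes d}M^{\otimes\ell_m}P_m^{\otimes d}$ is the left side of (9). By (11), the quadratic form of this positive semidefinite matrix is at least $\theta_m/2$ on unit vectors of $V_{m+1}$. Therefore

$$\dim V_{m+1}\le4\,(16\nu^2/\kappa^2)^{d\ell_m}N^{5\ell_m}(\dim V_m)^{d/p}\le N^{6\ell_m}(\dim V_m)^{d/p},$$

where we used $\nu/\kappa=\ln^6N$. It follows that $\dim V_m\le N^{\chi_m\ell_m}$, with $\chi_0=1$ and $\chi_{m+1}=\chi_m/p+6/d$. Since $p/(p-1)\le7/\delta$,

$$\chi_D\le p^{-D}+\frac{42}{d\delta}\le\delta.$$

*Distance.* Fix a cell, and let $\Delta_m=\operatorname{dist}(\bar v_C^{\otimes\ell_m},V_m)$, so that $\Delta_0=0$. The vectors $\bar v_C$ and $\psi_C$ have norm at most 1. Reading the array by columns, $\bar v_C^{\otimes\ell_{m+1}}$ is within $d\Delta_m$ of $V_m^{\otimes d}$. Reading it by rows, it is within $\ell_m\|\psi_C-\bar v_C^{\otimes d}\|=o(1)$ of $\psi_C^{\otimes\ell_m}$.

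Let $Z$ be a unit vector of $V_m^{\otimes d}$ orthogonal to $V_{m+1}$. By Lemma 3.4(c) and (11),

$$(N^{-4}\kappa^{2d})^{\ell_m}\langle Z,\psi_C^{\otimes\ell_m}\rangle^2\le Z^\top M^{\otimes\ell_m}Z\le2\theta_m.$$

Hence $\langle Z,\psi_C^{\otimes\ell_m}\rangle^2\le2/N$. Combining these bounds gives $\Delta_{m+1}\le d\Delta_m+o(1)$. Since $D$ is constant, $\Delta_D=o(1)$. $\square$

## 5 Learning bases using the small subspace

We do not extract the vectors $\bar v_C$ from $V$. Instead, we use $V$ to propose new bases for the current residuals, and grow the set of bases as in [6, 21]. Once the proposals stop helping, the residuals have almost no correlation with any $\bar v_C$.

Fix the output of Algorithm 2, and let $P$ be the projector onto $V$. Let $y(x)$ be the residual for the current bases $A$ at penalty $\mu$. A *probe of order $h$* is a vector

$$w=Q\,y(x),\qquad Q=(I-L_1)\cdots(I-L_h),$$

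where $x$ is a fresh input and $L_1,\dots,L_h$ come from filtering $h$ further independent inputs. The factors $I-L_i$ will let us pass from $\bar v_C=\bar L_Cb_j$ back to $b_j$.

---

**Algorithm 3** Learning the bases

1. Run Algorithm 2. Initialize $A$ with an orthonormal eigenbasis of every group in the filter.
2. Repeat $R$ times:
   - Choose $h\in\{0,\dots,H-1\}$ and $i\in\{1,\dots,\ell\}$ uniformly. Draw independent probes $w_1,\dots,w_{i-1}$ of order $h$.
   - Compute an orthonormal eigenbasis $a_1,\dots,a_k$ of $\operatorname{tr}_2(P[w_1]\cdots[w_{i-1}])$.
   - Draw a fresh matrix $Q$ of order $h$, and add $Q^\top a_1,\dots,Q^\top a_k$ to $A$.
3. Return $A$.

---

All added vectors have norm at most 1, because $\|Q\|\le1$.

**Lemma 5.1.** *With probability at least $1-1/N$, the bases at the start of some round have the following property. For every $h<H$, independent probes of order $h$ satisfy*

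$$\Pr\Big(\|P(w_1\otimes\cdots\otimes w_\ell)\|>(2\mu)^\ell\sqrt{\dim V}\Big)\le N^6/R.\tag{12}$$

*Proof.* In a given round, condition on $A$. Let $\varphi$ be the probability that some newly added vector $a$ has $|a^\top y(x)|>2\mu$ on a fresh input. When this happens, giving $a$ a coefficient of magnitude $\mu$, with the appropriate sign, lowers the objective for $x$ by at least $\mu^2/2$.

Since $0\le F_\mu\le1/2$, the expected sum of $\varphi$ over all rounds is at most $\mu^{-2}\le N^4$. With probability at least $1-1/N$, some round therefore has $\varphi\le N^5/R$.

Take that round and fix $h$. Put $Y_0=P$ and $Y_i=Y_{i-1}[w_i]$. Outside an event of probability at most $H\ell\varphi\le N^6/R$, every coordinate of every $w_i$ in the chosen eigenbasis of $\operatorname{tr}_2Y_{i-1}$ has magnitude at most $2\mu$. Then $\operatorname{tr}Y_i\le4\mu^2\operatorname{tr}Y_{i-1}$ for all $i$, which gives (12). $\square$

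For the analysis, we couple the input $x$ with a *companion* $x'$. The two share $z$, but their variables $g_j$ are drawn independently given $z$. We run the filter on $x'$. From now on, $L$, $K$ and the events $\{\omega_j\in C\}$ refer to this run, while $s_j$ denotes the coefficient of $x$. Given $z$ and the entire companion run, the $s_j$ are still independent and centered, with variances $\tau_j^2$.

For a cell $C$ of index $j$, define

$$\bar y_C=\mathbb E[\mathbf 1_C\,s_j\,y(x)]/W_C.$$

**Lemma 5.2.** *If (10) and (12) hold, then for every cell $C$ and every $h<H$,*

$$\big|\bar v_C^\top(I-\bar L_C)^h\bar y_C\big|=o(1).$$

*Proof.* Since $s_j$ is conditionally centered, we may replace $y(x)$ by $y(x)-y(x-s_jb_j)$ in the definition of $\bar y_C$. By (2), this difference has norm at most $|s_j|$, so $\|\bar y_C\|\le1$. Put $f=(I-\bar L_C)^h\bar y_C$. Then $\|f\|\le1$ as well.

We express $f$ as a weighted mean of probes. Draw a probe $w=(I-L_1)\cdots(I-L_h)y(x)$, together with a companion of $x$. Let $\alpha$ be the product of $\mathbf 1_Cs_j/W_C$ for this pair and of $\mathbf 1_C\tau_j^2/W_C$ for each of the $h$ runs that produce $L_1,\dots,L_h$. By independence, $f=\mathbb E[\alpha w]$.

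On $C$ we have $\lambda\le\tau_j\le\sqrt N$, and also $W_C\ge N^{-3}$. Hence

$$\mathbb E|\alpha|\le1/\lambda,\qquad(\mathbb E\alpha^4)^{1/4}\le N^{4H},\qquad\mathbb E\|w\|^2\le1.$$

For $\ell$ independent copies, $Pf^{\otimes\ell}=\mathbb E[\alpha_1\cdots\alpha_\ell\,P(w_1\otimes\cdots\otimes w_\ell)]$. Split this expectation according to the event in (12). On that event, use Hölder's inequality with exponents $4,2,4$. This gives

$$\|Pf^{\otimes\ell}\|\le(2\mu/\lambda)^\ell\sqrt{\dim V}+N^{4H\ell}(N^6/R)^{1/4}\le(2N^{-\delta/2})^\ell+o(1)=o(1).$$

Finally,

$$|\bar v_C^\top f|^\ell=|\langle\bar v_C^{\otimes\ell},f^{\otimes\ell}\rangle|\le\operatorname{dist}(\bar v_C^{\otimes\ell},V)+\|Pf^{\otimes\ell}\|=o(1).\qquad\square$$

**Theorem 5.3.** *Fix $\epsilon,\delta\in(0,1)$ and $\rho$, and let $N$ be sufficiently large. For every source satisfying (3) and (4), Algorithm 3 uses $N^{O(H\ell)}$ samples and time, and returns at most $2kR$ bases. With probability at least $1-3/N$,*

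$$F_\mu(A)\le\tfrac12\mathbb E\|e\|^2+3\epsilon,\qquad\text{where }\mu=\frac{\epsilon^2}{tN^\delta}.$$

*Proof.* The resource bounds are immediate from the algorithms. Assume the conclusions of Theorem 4.3 and Lemma 5.1. Adding bases cannot increase $F_\mu$, so it suffices to treat the round supplied by Lemma 5.1. Write $y=y(x)$. From (2) and $e^\top y-\frac12\|y\|^2\le\frac12\|e\|^2$,

$$F_\mu(A)\le\tfrac12\mathbb E\|e\|^2+\mathbb E\Big[y^\top\sum_js_jb_j\Big].\tag{13}$$

Call $j$ *retained* if the companion's context $\omega_j$ lies in a cell $C$. For a retained index, telescoping gives

$$b_j=\sum_{h=0}^{H-1}(I-\bar L_C)^h\bar v_C+\tilde b_C,\qquad\tilde b_C=(I-\bar L_C)^Hb_j.\tag{14}$$

Let $\zeta=\sum_{\text{retained }j}s_j\tilde b_C$, where $C$ is the cell containing $\omega_j$. We split the last term of (13) into four parts. We use $\mathbb E\|y\|^2\le1$, $\sum_CW_C\le1$, and the conditional orthogonality of the $s_j$.

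*(i) Indices that are not retained.* By Lemma 3.4(a), the sum of their terms $s_jb_j$ has mean squared norm at most $\epsilon^2+o(1)$. They contribute at most $\epsilon+o(1)$.

*(ii) The sum over $h$ in (14).* By Lemma 5.2, its contribution is

$$\sum_CW_C\sum_{h<H}\bar v_C^\top(I-\bar L_C)^h\bar y_C=o(1).$$

*(iii) The vector $L\zeta$.* Since $L^2\preceq L$,

$$\mathbb E\|L\zeta\|^2=\sum_CW_C\,\mathbb E_C\|L\tilde b_C\|^2\le\sum_CW_C\,\tilde b_C^\top\bar L_C\tilde b_C\le\max_{0\le\xi\le1}\xi(1-\xi)^{2H}\le\epsilon^2.$$

It contributes at most $\epsilon$.

*(iv) The vector $(I-L)\zeta$.* We have $I-L=\sum_{\text{accepted}}GL$, where $L$ is the final matrix of the companion run. An eigenbasis of each group belongs to $A$, so $\|G^{1/2}y\|\le\mu\sqrt r$. Moreover,

$$\sum_{\text{accepted}}\|G^{1/2}L\zeta\|^2=\zeta^\top(L-L^2)\zeta\le\|\zeta\|^2.$$

Thus $y^\top(I-L)\zeta\le\mu\sqrt{rK}\,\|\zeta\|$. By Lemma 3.1 and $\mathbb E\|\zeta\|^2\le1$, the contribution is at most $3\mu\sqrt r/\nu=o(1)$.

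The four parts total at most $2\epsilon+o(1)\le3\epsilon$. $\square$

## 6 Application to sparse coding models

The theorem bounds reconstruction error and sparsity separately.

**Corollary 6.1.** *Under the conclusion of Theorem 5.3, the optimal code $c(x)$ for the bases $A$ at penalty $\mu$ satisfies*

$$\mathbb E\|x-Ac\|^2\le\mathbb E\|e\|^2+6\epsilon,\qquad\mathbb E\|c\|_1\le\frac{tN^\delta}{2\epsilon^2}.$$

*Suppose also that at most $S$ scales are nonzero, and take $t=\sqrt S$. Then one can compute a code with mean squared error at most $\mathbb E\|e\|^2+7\epsilon$ and with at most $1+SN^{2\delta}/\epsilon^5$ nonzero coefficients on average.*

*Proof.* The first two bounds follow from the theorem and from $F_\mu(A)\le1/2$.

For the last claim we use Maurey's sampling argument [22]. Given $c\ne0$, draw $\lceil\|c\|_1/(\epsilon\mu)\rceil$ columns of $A$ independently, with probabilities $|c_i|/\|c\|_1$. Multiply each by $\operatorname{sign}(c_i)\|c\|_1$ and average. The result has mean $Ac$ and variance at most $\epsilon\mu\|c\|_1$. Taking expectations and using $\mathbb E\|c\|_1\le1/(2\mu)$ gives the claim. $\square$

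Computing $c(x)$ is the problem solved by feature-sign search [2].

Subject to the normalization (4), the corollary covers the Laplace prior with Gaussian noise used in [2], for any bases. It also covers Gaussian scale mixtures and topographic priors [3, 4], and arbitrary distributions of supports with Gaussian values. For example, take $n=k^{10}$ and $S=k^{0.9}$. A bound of order $S^2$ is then worse than the pixel basis, whereas the corollary gives $O(k^{0.91})$ coefficients in polynomial time.

The linear dependence on $t$ is necessary. Let $x\sim\mathcal N(0,I/k)$, which fits (3) with $N=n=k$ and $t=\sqrt k$. For any polynomial number of bases, a Gaussian tail bound gives $\|A^\top x\|_\infty\le\gamma_0=O(\sqrt{\ln k/k})$ with probability at least $1-1/k$. On this event, $\|x-Ac\|^2\ge\|x\|^2-2\gamma_0\|c\|_1$. Any code with mean squared error at most $1/2$ therefore has $\mathbb E\|c\|_1=\Omega(t/\sqrt{\ln k})$.

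## 7 Conclusion

In this paper, we showed that a scale-mixture source can be encoded in polynomial time almost as sparsely as it was generated, whatever its bases and however they fire together. A randomized filter removes dense activity, and the row-column algorithm traps the tensor powers of the remaining directions in a small subspace. That subspace suffices to find useful bases even when the generating ones cannot be identified.

The exponent of the running time is $\epsilon^{-2}\exp\big(O(\delta^{-1}\ln^2(2/\delta))\big)$, so the algorithm is polynomial only for fixed $\epsilon$ and $\delta$. Lemma 3.3 uses continuous randomness in the coefficients, so the proof does not cover worst-case data or coefficients with only random signs. We leave open whether the same sparsity is attainable in those settings, and whether a near-linear number of bases suffices.
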